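# Learning with an External Critic When Actions Cannot Be Undone

Claude

*Autonomous unpublished manuscript*

## Abstract

A critic who judges an action after it has been taken seems useful only to a learner that can go back and choose again. Whitehead obtained search times proportional to the solution length by supplying an inverse model or a reset. Without these, his bound is linear in the size of the state space. This paper determines what the critic is worth on its own, in invertible state spaces with $b$ actions of distinct effect.

A rule called *Redo* is described, which remembers a single step. Its search time is linear in the solution length, and independent of the number of states $|S|$, whenever optimal trajectories merge at an exponential rate below $b/(b-1)$. This covers every family of spaces with uniformly subexponential growth. On arbitrary spaces its dependence on $|S|$ is sublinear.

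Lower bounds are then proved for all learners, including those with unlimited memory. They show that the critical rate is $1+1/b+O(1/b^2)$, and that the optimal exponent of $|S|$ is $1-(1+O(1/b))/(b\ln b)$. Redo attains both.

## Introduction

Whitehead [1991] asked when cooperation makes the cost of reinforcement learning depend on the difficulty of the task and not on the size of the world. In his *Learning with an External Critic* (LEC), a mentor reports whether the most recent action was optimal. He showed that a task with a solution of length $i$ can then be solved in time linear in $i$, provided the learner can undo actions or restart. Otherwise his bound is proportional to $|S|$. He identified the lateness of the verdict as the obstacle, and suggested that generalization between states might overcome it.

We study this remaining case. The learner has no inverse model and no reset. It cannot generalize, because action labels at different states are unrelated. At each new state it must therefore act blindly, and the verdict concerns a state it has already left.

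Even so, the learner has a little control. With probability $1/b$ a blind action reverses the previous one. If the previous action was approved, the learner can repeat it. We show that this is enough to decouple search from $|S|$ in a broad class of state spaces. We also show that, in the worst case and to first order in $1/b$, nothing more can be extracted from the critic. The second statement is the harder one, since a learner with a map can return to a verdict along any cycle it has discovered.

Definitions and results are stated first. All proofs are in the appendix.

## Characterizing state spaces

**Definition 1 (reversible)** *A finite, connected, deterministic state space with $b\ge3$ actions per state is* reversible *if*

1. *whenever an action leads from $x$ to $y$, some action leads from $y$ to $x$;*
2. *no two actions at $x$ lead to the same state $y\ne x$.*

Such a space is a simple undirected graph of maximum degree at most $b$, with spare actions having no effect. The first condition is Whitehead's 1-step invertibility. We add the second and drop his homogeneity assumption. Write $G$ for the goal, $h(x)$ for the distance from $x$ to $G$, and $i\ge1$ for the distance of the start. An action is *optimal* if it decreases $h$.

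**Definition 2 (critic, learner)** *A $(p,p')$-critic approves each executed action independently, with probability $p$ if it was optimal and $p'$ otherwise, where $p'<p$ and $p'\le1/2$. The $(1,0)$-critic is* perfect. *After each action, a* learner *sees the verdict and which previously visited state, if any, it now occupies. Its* search time *is the number of actions it executes until it reaches $G$.*

Whitehead's intermittent critic corresponds to $p=P_{\text{critic}}$ and $p'=0$.

**Definition 3 (confluence)** *Fix an optimal policy, possibly randomized, and start one copy of it in every state. For $x\ne G$, let $N_r(x)$ be the expected number of copies at $x$ after $r$ steps. A space is* $(C,\mu)$-confluent *if some optimal policy has $N_r(x)\le C\mu^r$ for all $x\neq G$ and $r\ge0$.*

The number $N_r(x)$ is at most the size of the ball of radius $r$ about $x$. So grids of a fixed dimension, with arbitrary obstacles, are $(C,\mu)$-confluent for every $\mu>1$ and a suitable $C$. In a reversible space that is homogeneous in Whitehead's sense, one may take $\mu=P_+/P_-$, the base of his exponential lower bound for Q-learning.

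## Coping with late feedback

One approach is to assume that the learner can go back. Besides Whitehead's Theorems 11 and 12, this is the setting of graph search with faulty advice [Boczkowski *et al.*, 2021] or with distance predictions [Banerjee *et al.*, 2023]. The difficulty there is the quality of the hints.

A second approach is to explore systematically and ignore the critic. Suitably initialized Q-learning takes polynomial time [Koenig and Simmons, 1993], and Eulerian graphs, which include ours, can be explored in $O(b|S|)$ steps [Deng and Papadimitriou, 1999]. Without a critic, linear dependence on $|S|$ is unavoidable even for $i=O(\log|S|)$, since the goal may be any leaf of a tree. We know of no earlier general bound sublinear in $|S|$ for a late critic without an inverse or a reset.

A third approach, the one taken here, is to tilt a random walk. A controller that is occasionally allowed to pick the next state can shift the stationary distribution substantially [Azar *et al.*, 1996; Bukh and Dubroff, 2026]. The competition between such a bias and volume growth is classical [Lyons, 1995]. Those controllers know where each action leads, whereas ours does not.

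Our proofs borrow four other ideas: walks lifted to directed edges to control backtracking [Neal, 2004], canonical paths [Diaconis and Stroock, 1991], the branching criterion for rotor walks on trees [Angel and Holroyd, 2011], and the use of random connections to make an explorer lose its way [Childs *et al.*, 2003].

## Redo Analysis

> 1. Execute a uniformly random action.
> 2. If the preceding action changed the state and was approved, and the new action has led back to where it started, execute the preceding action again.
> 3. Remember the last action executed, its starting state and its verdict. Go to 1.

Figure 1: The Redo algorithm

The algorithm has no parameters. The key to its analysis is that, on every reversible space, its stationary distribution is exactly proportional to $\lambda^{-h(x)}$, where
$$\lambda=\frac{b-p'}{b-p}>1 .$$

**Theorem 4** *In a reversible state space, fix any optimal policy and put*
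$$\Lambda=\max_{x\ne G}\ \sum_{r\ge0}(r+1)^2\lambda^{-r}N_r(x).$$
*The expected search time of Redo is at most*
$$1+8b^2\Lambda\left(2+\ln(b^2\Lambda)+i\ln\lambda\right). \tag{1}$$

**Corollary 5** *On $(C,\mu)$-confluent spaces with $\mu<\lambda$, the expected search time of Redo is $O(i)$. The constant depends only on $b,p,p',C$ and $\mu$.*

Thus on grids and mazes Whitehead's linear bound needs neither an inverse nor a reset, however small the critic's advantage $p-p'$.

**Corollary 6** *For fixed $b,p,p'$, the expected search time of Redo on every reversible space is*
$$O\!\left((i+\log|S|)\,|S|^{\gamma}\log^2|S|\right),\qquad \gamma=1-\frac{\ln\lambda}{\ln(b-1)}<1 .$$

With a perfect critic, $\gamma\approx0.42$ for three actions and $\gamma\approx0.74$ for four.

## Lower Bound Analysis

In this section the critic is perfect, so $\lambda=b/(b-1)$. Learners may be randomized and have unlimited memory and computation. There are absolute constants $A$ and $b_0$ such that the following hold for all $b\ge b_0$, with
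$$\mu_b=\exp\left(\frac1b+\frac A{b^2}\right).$$

**Theorem 7** *There is a $C=C(b)$ such that every learner has unbounded expected search time over the $(C,\mu_b)$-confluent reversible spaces with $i=1$.*

**Theorem 8** *Let $\gamma<1-\ln\mu_b/\ln(b-1)$. For every learner there are arbitrarily large reversible spaces with $i=1$ on which its expected search time is at least $|S|^\gamma$.*

Theorem 7 uses a slowly widening *funnel* that carries any learner away from the goal. A funnel does not suffice for Theorem 8, because the learner eventually meets its own trail and can then retrace it one step at a time. We therefore let the funnel empty into a *hall*, in which retracing forces the learner into many smaller traps. The traps are built recursively in the same way.

Let $\mu^*(b)$ be the supremum of the rates $\mu$ such that, for every $C$, some learner's expected search time on $(C,\mu)$-confluent spaces is bounded by a function of $i$. Let $\gamma^*(b)$ be the infimum of the exponents $\gamma$ such that some learner achieves $O(i|S|^\gamma)$ on all reversible spaces. The four preceding results give the following.

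**Corollary 9**
$$\mu^*(b)=1+\frac1b+O\!\left(\frac1{b^2}\right),\qquad \gamma^*(b)=1-\frac{1+O(1/b)}{b\ln b}.$$
*Redo attains both, up to the stated error terms.*

## Conclusions

A late critic is worth a bias of about $1+1/b$ per unit of distance to the goal. Where optimal trajectories merge more slowly than this, search takes time proportional to the solution length, with no inversion, resets or generalization. Where they merge faster, search time can depend on the size of the space even when the goal is adjacent to the start. In the worst case the dependence is almost linear. A learner with an inverse model solves those same tasks in at most $2b$ steps.

The results concern deterministic spaces and the time to first reach the goal. The lower bounds match the upper bounds only for a perfect critic and only to first order in $1/b$. The exact values of $\mu^*(b)$ and $\gamma^*(b)$ for fixed $b$ remain open.

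## Appendix

### Proof of Theorem 4 and its corollaries

For a state-action pair $e=(y,a)$, let $\bar e=(x,a')$, where $a$ leads from $y$ to $x$ and $a'$ leads back. If $a$ has no effect, let $\bar e=e$. By Definition 1 this map is an involution.

After each iteration of Figure 1, record the pair $e$ such that $\bar e$ was the last pair executed. Let $q(e)$ be the probability that $\bar e$ is approved, except that $q(e)=0$ if $\bar e=e$. The records form a Markov chain $P$. From $e=(y,a)$ it draws a uniform pair $f$ at $y$. If $f=e$, it stays at $e$ with probability $q(e)$. In all other cases it moves to $\bar f$. For the moment, let the chain continue after reaching $G$.

Put $w(y,a)=\lambda^{-h(y)}$. Since $w$ is constant on the pairs at a state,
$$(wP)(e)=w(e)\frac{q(e)}b+w(\bar e)\left(1-\frac{q(\bar e)}b\right).$$
So $w$ is invariant if $w(e)(b-q(e))=w(\bar e)(b-q(\bar e))$ for all $e$. This is immediate when the two states are equally far from $G$. When $e$ is at the nearer state, it reads $\lambda(b-p)=b-p'$, which is the definition of $\lambda$.

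Let $g$ be a function on pairs that vanishes at $G$. By invariance,
$$\mathcal E(g):=\langle g,(I-P)g\rangle_w=\tfrac12\sum_{e,e'}w(e)P(e,e')\,(g(e)-g(e'))^2 .$$
From any pair at $y$, and for any optimal pair $f$ at $y$, the chain moves to $\bar f$ with probability at least $(1-p')/b\ge1/(2b)$. The optimal policy thus gives, from each pair $e_0$, a random path $e_0,e_1,\dots$ to $G$ that uses only such transitions. By Cauchy–Schwarz,
$$g(e_0)^2\le2\,\mathbb E\sum_r(r+1)^2\,(g(e_r)-g(e_{r+1}))^2 .$$

Multiply by $w(e_0)$ and sum over $e_0$. In expectation, a given transition out of a state $x$ is step $r$ of at most $bN_r(x)$ paths, each of weight $\lambda^{-h(x)-r}$. Hence
$$\|g\|_w^2\le2b\Lambda\cdot4b\,\mathcal E(g).$$

Now run the chain at rate one in continuous time, which preserves expected hitting times. Let $g_t(e)$ be the probability that, from $e$, it has not reached $G$ by time $t$. Then
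$$\frac{d}{dt}\|g_t\|_w^2=-2\mathcal E(g_t)\le-\frac{2\|g_t\|_w^2}{8b^2\Lambda}.$$
Every optimal trajectory passes through one of the at most $b$ neighbors of $G$, so $\|g_0\|_w^2\le b^2\Lambda/\lambda$. The first recorded pair $e$ has $w(e)\ge\lambda^{-i-1}$. Therefore
$$g_t(e)\le\min\left\{1,\ (b^2\Lambda\lambda^i)^{1/2}\exp\left(-t/(8b^2\Lambda)\right)\right\}.$$
Integrating, and counting at most two actions for each later iteration, gives (1).

For Corollary 5, note that $\Lambda\le C\sum_r(r+1)^2(\mu/\lambda)^r$. For Corollary 6, every $x\ne G$ has at most $b-1$ neighbors farther from $G$, so $N_r(x)\le\min\{(b-1)^r,|S|\}$. Since $1<\lambda<b-1$, this gives $\Lambda=O(|S|^\gamma\log^2|S|)$. ∎

### Exploring a tree

For the lower bounds we construct random spaces, so it suffices to consider deterministic learners. Assume $b\ge16$. Every constructed state has a height. Edges change the height by at most one, and every state but $G$ has an edge leading down. Height is therefore distance to $G$, and we may reveal it to the learner.

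Actions are labeled independently and uniformly at each state. A *try* is the first execution of an action at a state. Equivalently, each state holds a uniformly random ordering of its edges and idle actions, and its $j$th try follows the $j$th item.

Consider the infinite $b$-regular tree, entered along a fixed edge, with edges directed away from the entry. The *back edge* of a state is the one by which it is first entered. The *closed* edges form the smallest set with this property: an edge is closed if, at its head, all edges preceding the back edge are closed. The other edges are *open*.

A *round* begins whenever the learner crosses an open edge. Let $x$ be its head. The round's *cluster* $\mathcal C$ consists of the states reachable from $x$ along closed edges that no open edge precedes at their tails.

**Lemma 10**

(a) *An open edge is never crossed backward. Hence a round stays inside its cluster until the next round begins.*

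(b) *An edge is closed with probability $\rho\le1/(b-2)$.*

(c) *Given the earlier rounds and all orderings not beyond the edge that begins a round, the tree beyond that edge has its original law conditioned on the edge being open. Under this law,*
$$\Pr(|\mathcal C|\ge2)\le\frac{\rho}{1-\rho},\qquad \Pr(|\mathcal C|\ge j)\le4\left(\frac8b\right)^{j-1}.$$

*Proof.* (a) Before crossing an edge backward, the learner must try each edge preceding the back edge and return across it. By induction on the duration of the excursion, those edges are closed. So the original edge is closed.

(b) The number $\rho$ is the least nonnegative fixed point of $z\mapsto b^{-1}\sum_{j<b}z^j$. This increasing map sends $1/(b-2)$ to at most itself.

(c) The earlier rounds depend on the tree beyond the edge only through whether the edge is open. This proves the first claim. If $|\mathcal C|\ge2$, the first forward edge of $x$ is closed, which proves the first inequality.

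Suppose $|\mathcal C|\ge j$. Take $j$ states of $\mathcal C$ that form a subtree containing $x$, in which each state uses an initial segment of its forward edges. Add the finite subtrees that witness the closedness of its edges. The result is an ordered tree with $j'\ge j$ states. In it, each state $y\ne x$ with $c_y$ children has its back edge among the first $c_y+1$ positions.

For a given ordered tree this has probability at most $\prod_y(c_y+1)/b\le(2/b)^{j'-1}$. There are at most $4^{j'-1}$ such trees. Sum over $j'\ge j$ and divide by $1-\rho\ge1/2$. ∎

### Funnels and the proof of Theorem 7

A *port* is an edge whose other end is left to be attached later.

**Lemma 11** *For $b\ge b_0$ there are $C,\pi_F>0$, depending only on $b$, with the following property. For every large $k$ there is a random* funnel *of height $k$, with one port leading down from its root and ports leading up from its top level. It has at most $C\mu_b^k$ states and ports, and it has a descending policy with $N_r(x)\le C\mu_b^r$. With probability at least $\pi_F$, a learner entering at the root does not leave by the bottom port before leaving by a top port.*

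*Proof.* **Construction.** Let $\delta=1/2+(A_0+1)/b\le1$, where the absolute constant $A_0$ is chosen below. For each integer $n$, let $S_n\in[-1,1)$ be congruent to $n(b-\delta)$ modulo 2. Put
$$\delta_n=\delta+S_n-S_{n-1},\qquad u_n=\frac{b+\delta_n}2,\qquad d_n=\frac{b-\delta_n}2 .$$
Then $u_n$ and $d_n$ are integers and $|\delta_n|\le2$.

Begin with a complete $(b-1)$-ary tree rising from the root, and call its $W_0$ leaves level 0. Level $n+1$ has $W_{n+1}=\lfloor W_nu_n/d_{n+1}\rfloor$ states. A state on level $n$ has $u_n$ upward half-edges and, if $n\ge1$, it has $d_n$ downward ones. Match the downward half-edges of level $n+1$ uniformly into the upward half-edges of level $n$. Fewer than $b$ are left over. These, and all but one edge of each parallel class, become idle actions. The upward half-edges of the last level are the top ports.

Since $\ln(u_n/d_n)=2\delta_n/b+O(b^{-3})$, a product of $r$ consecutive ratios $u_n/d_{n+1}$ lies between constant multiples of $e^{r/b}$ and $\mu_b^r$, where $A=2A_0+3$. This gives the size bound. It also gives the bound on $N_r$, for the policy that descends along a uniform half-edge of the matching. For large $W_0$ it gives $W_n=\Omega(W_0e^{n/b})$.

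**Drift in the ideal funnel.** First consider the $b$-regular tree in which each state on level $n\in\mathbb Z$ has $u_n$ upward and $d_n$ downward edges. Clusters depend only on the positions of back edges. These are independent of which forward edges lead up.

Suppose a round begins on level $n$ with a step in direction $s=\pm1$. Give it the potential
$$\psi=\phi(n)+s/b,\qquad\text{where } \phi(0)=0,\quad \phi(n+1)-\phi(n)=1-2S_n/b .$$
We bound the expected change in $\psi$ over the round. We may assume that the learner never stops trying new actions. All implied constants in the three cases are absolute.

* If $|\mathcal C|=1$, the learner leaves by a uniform forward edge. Its direction has mean $(\delta_n+s)/(b-1)$. The expected change is
$$\frac{\delta_n+s}b-\frac{S_n-S_{n-1}}b-\frac sb+O(b^{-2})=\frac\delta b+O(b^{-2}).$$
* If $|\mathcal C|=2$, the learner may choose which of the two states to leave from. The second state is the lower one with probability $1/2+O(1/b)$. After either choice, the exit direction has mean $O(1/b)$. The expected change is at least $-1/2-O(1/b)$. This case has probability at most $1/b+O(b^{-2})$.
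* The change never exceeds $2|\mathcal C|+1$ in absolute value. By Lemma 10(c), larger clusters therefore contribute $O(b^{-2})$.

The drift is thus at least $(\delta-1/2)/b-A_0/b^2$ for an absolute $A_0$, uniformly over $\delta\in[1/2,1]$. With our choice of $\delta$ it is at least $b^{-2}$.

The increments have uniformly exponential tails. By the usual exponential supermartingale and Lemma 10(c), there is an $A'=A'(b)$ such that, with probability at least $1/2$, every round $j\ge0$ satisfies
$$\psi_j\ge\psi_0+\frac j{2b^2}-A',\qquad|\mathcal C_j|\le A'+\frac j{8b^2}.$$
If round 0 begins on a sufficiently high level $n_1=n_1(b)$, then on this event round $j$ stays on levels at least $1+j/(8b^2)$. Moreover, only $O((j+1)^2)$ tries have been made by its end.

Start the learner with a step from level 0 to level 1. With positive probability its next tries lead straight up to level $n_1$, the last along an open edge. So there are $\pi_0,c>0$, depending only on $b$, such that with probability at least $\pi_0$,
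$$\text{for every } t,\text{ try number } t \text{ is made on a level at least }\max\{1,c\sqrt t\}. \tag{2}$$

**Coupling.** In the real funnel, reveal the matchings as they are used. The exploration agrees with the ideal one until a tried forward half-edge is left over, leads to a visited state, or has a parallel twin. At try $t$ on level $n\geq1$, this has conditional probability $O(t/W_{n-1})$, with a constant depending on $b$. Summed over tries obeying (2), these probabilities total $O(1/W_0)$. Choose $W_0$ so that the total is below $\pi_0/2$.

Finally, a learner at the root goes straight up to level 1 with a positive probability that does not depend on $k$. ∎

To prove Theorem 7, attach $G$ to the bottom port, start at the root, and make the top ports idle. With probability at least $\pi_F$ the learner does not reach $G$ before the top. Its expected search time is therefore at least $\pi_Fk$, and $k$ is arbitrary. ∎

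### Halls

Fix an even integer $J\ge100$, and let $K=100J$. For $0<\beta\le1/b$ put
$$c(m)=\left\lfloor\beta(b-1)^{m+1}/(K+1)\right\rfloor .$$

A *hall of height $m$* is a complete $(b-1)$-ary tree of height $m$, rising from a root, in which each leaf has $b-1$ free half-edges. For each color $0,\dots,K$, place $c(m)$ numbered ports, called *doors*, on the free half-edges. The placement is uniformly random, with all positions distinct. Pair the remaining half-edges uniformly. Loops, repeated edges and a possible odd half-edge become idle actions.

**Lemma 12** *There are $\beta$ and $m_0$, depending on $b$ and $J$, such that the following holds for $m\ge m_0$. A learner first enters a hall through a door of color 0. Whenever it leaves through a door of nonzero color, it may re-enter through any door of nonzero color. With probability at least $1/2$, it neither leaves through a door of color 0 nor reaches the root until it has left through doors of $J/2$ different nonzero colors.*

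*Proof.* We first treat the limiting hall $m=\infty$. Its underlying graph is a $b$-regular tree in which every state has a depth below the leaf level. We continue to call the states of depth 0 leaves. Each forward edge between two leaves is independently replaced by a door with probability $\beta$, and the door receives a uniform color. Entry through an unused door starts a new, independent tree.

Open edges are defined before doors are inserted. A door is *found* when a try along a forward edge meets it. By Lemma 10(a), a learner that has crossed an open edge stays beyond it until it finds a door there.

**Returning to the entrance requires finding $J$ doors.** The entry edge is open with probability at least $0.9$. Call a state *locked* if two open edges precede its back edge. This has probability at least $(1-2/b)(1-\rho)^2\ge1/2$, and it implies that the edge into the state is open. By Lemma 10(c), in the tree without doors, at least $J$ of the first $4J$ rounds begin at locked states, except with probability $0.01$.

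The set of edges that any learner could try in $4J$ rounds is almost surely finite. Choose $\beta$ so small that this set contains no door, except with probability $0.01$.

On these events the learner passes through all $4J$ rounds without finding a door. Until it crosses backward the edge that began a given round, all the doors it finds in the first tree lie beyond that edge. To leave through the entrance, it must therefore try the back edge at each of the $J$ locked states.

Before doing so at a locked state, it must try two open edges there. One of them is off the path joining the successive rounds. To get back from that edge, the learner must find a door on it or beyond it. These $J$ regions are disjoint, so it finds at least $J$ doors.

**Colors.** The colors of the first $J$ doors found are independent and uniform. One of them is 0 with probability at most $0.01$. The expected number of repeated colors is at most $J^2/(2K)=J/200$. So at least $J/2$ colors appear, except with probability $0.01$.

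**The number of tries is bounded.** The first try at each new leaf finds a door with probability at least $\beta/2$. Hence there is a $Y$, independent of the learner, such that it does not visit more than $Y$ leaves before finding $J$ doors, except with probability $0.01$.

When the learner first reaches a new record depth, its next try follows an open, upward forward edge with probability at least $1/2$. It cannot then go deeper without first visiting a new leaf. Hence there is a $D$ such that it does not exceed depth $D$ while visiting at most $Y$ leaves, except with probability $0.01$. On these events it makes at most $R=Yb^{D+2}$ tries before finding $J$ doors.

**Coupling.** Each entry through an unused door is followed by a try, so $R$ tries involve at most $R+1$ such entries. Take $m>R$ and reveal the finite hall as it is explored. Every new pairing or entry selects a nearly uniform leaf. The probability that it shares a subtree of height $R$ with an earlier leaf, or that an idle action is met, tends to zero as $m\to\infty$. The door probabilities tend to their limiting values.

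For large $m$, the first $R$ tries in the two halls can therefore be coupled, except with probability $0.01$. These tries cannot reach the root. The exceptional probabilities sum to less than $1/2$. ∎

### Proof of Theorem 8

Call a random graph with ports *$(t,\pi)$-sticky* if every learner that enters it for the first time, through any given port, takes at least $t$ steps to leave with probability at least $\pi$.

Put $\pi=\pi_F/270$. Take $J$ so large that $\pi J/4>1$ and
$$\Pr\left(\mathrm{Bin}(K,\tfrac13)<J/2\right)\le\tfrac1{20},\qquad\Pr\left(\mathrm{Bin}(J/2,\pi)<\pi J/4\right)\le\tfrac1{20}. \tag{3}$$
Take $\beta$ and $m_0$ from Lemma 12, and set
$$t_n=(\pi J/4)^n,\qquad\ell=\lceil\log_{b-1}(K+1)\rceil,\qquad a_n(m)=m+K+n(\ell+1),$$
$$\epsilon=\frac{\ln\mu_b}{\ln(b-1)},\qquad M_n=\left\lceil\frac{n(\ell+1)\epsilon}{1-\epsilon}\right\rceil+M_0 .$$
For a sufficiently large constant $M_0\ge m_0$, Lemma 11 applies to all heights at least $M_0$, and its constant $C$ satisfies
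$$C\mu_b^{\,K+a_n(M_n)}\le c(M_n)\quad\text{for all } n. \tag{4}$$

**Construction.** We build *traps* $H_n$ and, for $m\ge M_n$, *cells* $Q_n(m)$. Each has a port leading down from its lowest state. A cell also has $c(m)$ *porches*, at height $a_n(m)+1$ above its lowest state. A porch has exactly two edges, both leading down: one into the cell, and one that is a port. All copies used below are independent. An *$n$-comb* is a descending path of $K$ states, with a copy of $H_n$ attached above each.

The trap $H_0$ is a single state. The cell $Q_0(m)$ is a path of $K$ states surmounted by a complete $(b-1)$-ary tree of height $m$, with porches above $c(m)$ of its leaves. Stage $n+1$ has three steps.

1. *The valve $V_{n+1}(m)$.* Take a hall of height $m$. Join each door of color 0 to a new porch. For each other color, join its doors to the porches of a copy of $Q_n(m)$. Below the root of the hall put an $n$-comb, and extend it by a plain path down to the height of the cells' lowest states. Join these $K+1$ lowest states to a single *outlet* by a tree of height $\ell$ with branching at most $b-1$. The leaves of the hall are now at height $a_{n+1}(m)-1$ above the outlet.

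2. *The trap $H_{n+1}$.* Its lowest state, the *gate*, has the port and two upward edges. One leads through an $n$-comb to the outlet of a valve $V_{n+1}(M_{n+1})$. The other leads to the root of a funnel whose top is level with the leaves of that valve's hall. Join the top ports of the funnel to distinct porches of the valve, as (4) permits. The ports of unused porches become idle.

3. *The cell $Q_{n+1}(m)$.* Take $V_{n+1}(m)$ and put one state below its outlet. This state has the bottom port, and a copy of $H_{n+1}$ is attached above it.

These graphs are simple, have degree at most $b$, and obey our conventions on heights.

**Stickiness.** We show by induction that $H_n$ and $Q_n(m)$ are $(t_n,\pi)$-sticky. This is trivial for $n=0$. At stage $n+1$, call the copies of $H_n$ and $Q_n$ used directly in steps 1 and 2 *pieces*. We need three facts.

(i) The first move out of each state on a comb's path enters its trap with probability $1/3$. By (3), the probability that the learner traverses a given comb, in either direction, while entering fewer than $J/2$ pieces is at most $1/20$.

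(ii) Until its first entry, a piece is independent of everything the learner has seen. So each first entry costs at least $t_n$ steps with conditional probability at least $\pi$. By (3), the probability that the learner enters and leaves $J/2$ pieces in fewer than $t_{n+1}$ steps is at most $1/20$.

(iii) Suppose the learner steps from a porch into the hall of an otherwise unvisited valve, and thereafter re-enters the valve only at the outlet. With probability at least $1/2-1/20$, it does not return to a porch of that valve until it has entered $J/2$ pieces. Indeed, to enter the hall at its root it must traverse the comb, which is covered by (i). Until then Lemma 12 applies, and doors of different colors lead into different pieces.

Consider a learner entering $H_{n+1}$. With probability $1/3$ its first move is into the funnel. With probability at least $\pi_F$ it then reaches a porch before the gate, or stays in the funnel forever. From the porch it enters the hall with probability $1/2$. To regain the gate it must now return to a porch of the valve or traverse the comb below the outlet. By (i)–(iii), it stays in the trap for at least $t_{n+1}$ steps with probability at least
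$$\frac13\cdot\pi_F\cdot\frac12\left(\frac12-\frac3{20}\right)\ge\frac{\pi_F}{18}.$$

Next consider $Q_{n+1}(m)$. On first reaching its lowest state, the learner enters the attached trap and is held there for $t_{n+1}$ steps with probability at least $\pi_F/54$. This settles entry through the bottom port.

A learner entering at a porch moves into the hall with probability $1/2$. By (ii) and (iii), with probability at least $2/5$ it then either stays in the valve for $t_{n+1}$ steps or first leaves it by the outlet. In the latter case it reaches the lowest state of the cell. So it is held with probability at least
$$\frac12\cdot\frac25\cdot\frac{\pi_F}{54}=\pi .$$
This completes the induction.

**Size.** The cell $Q_{n+1}(m)$, including its copy of $H_{n+1}$, consists of $5K$ pieces and $O((b-1)^m+n)$ other states. Here we used (4) for the funnel. Since $M_n$ is nondecreasing, induction gives
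$$|Q_n(m)|=O\!\left((5K)^n(b-1)^m\right),\qquad|H_n|=O\!\left((5K)^n(b-1)^{M_n}\right),$$
with constants independent of $n$ and $m$.

Attach $G$ to the port of $H_n$ and start at the gate, so that $i=1$. For some realization, the expected search time is at least $\pi t_n$. There is a $B$, depending only on $b$, such that as $n\to\infty$,
$$\ln|S|\le n\left(\frac{\ln K}{1-\epsilon}+B\right)+O(1),\qquad\ln(\pi t_n)\ge n(\ln K-B)-O(1).$$
Given $\gamma<1-\epsilon$, choose first $K$ and then $n$ large enough. Then $\pi t_n\ge|S|^\gamma$. ∎
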